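\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathbf{U}}

\begin{document}

\title{A Short Proof of the Convergence Theorem\\ for the Non-Local Means Poisson Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given that the Non-Local Means Poisson Filter of Jin, Grama and Liu converges at the optimal rate $n^{-2\beta/(2\beta+2)}$. The Mean Square Error is controlled by the reciprocal of the total weight, and this reciprocal by one exponential moment. No ``Oracle'' estimator, uniform estimate of the similarity function or large deviation theorem is needed. The original statement requires corrections to its bandwidth condition and its constant, as we show by counterexamples. We prove the corrected statement for all patch exponents, without the logarithmic factor in the bandwidth condition.

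\medskip\noindent
\textbf{Keywords} Non-Local Means $\cdot$ Mean Square Error $\cdot$ Poisson noise $\cdot$ total weight
\end{abstract}

\section{Introduction}

An image sensor counts photons. When the light is weak, as often in microscopy and astronomy, the counts are small and their Poisson fluctuations dominate the noise. The variance at a pixel then equals the unknown brightness, so a filter has to estimate the noise level together with the image.

One approach is to stabilize the variance, following Anscombe (1948 \cite{anscombe}), and to apply a filter designed for Gaussian noise, such as the Non-Local Means of Buades, Coll and Morel (2005 \cite{buades}). Another is to adapt the comparison of patches to the Poisson law, as in Deledalle, Tupin and Denis (2010 \cite{deledalle}). For Gaussian noise and images with edges, rates of convergence of Non-Local Means were obtained by Arias-Castro, Salmon and Willett (2012 \cite{arias}) and by Maleki, Narayan and Baraniuk (2012 \cite{maleki}).

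The Non-Local Means Poisson Filter is due to Jin, Grama and Liu (2013 \cite{jgl}). Their main result, Theorem 3 of \cite{jgl}, gives the optimal rate under a local H\"older condition. Its proof has three stages. The risk of an ``Oracle'' estimator is bounded first. The estimated similarity function is then shown to be uniformly close to the true one, by a large deviation inequality deduced from Borovkov (2000 \cite{borovkov}). Finally the adaptive weights are compared with the ``Oracle'' weights. The same plan is used for Gaussian noise (2012 \cite{jglgauss}) and is described in the abstract of the later article (2021 \cite{jgl2021}). A related Poisson filter is treated in (2012 \cite{jglowf}), with the loss of a factor $\ln^2 n$.

In this paper we avoid these three stages. Whatever the weights are, the bias of a mean over the search window is at most the oscillation of the image there. If the weights lie in $[0,1]$ before normalization and have sum $W$, the variance is at most a constant times $1/W$. So only $\E(1/W)$ has to be estimated, and the inequality between the harmonic and arithmetic means reduces this to one weight at a time. For a single weight we use two classical devices: truncation, as in Fuk and Nagaev (1971 \cite{fuk}), and the division of a sum into groups of independent terms, due to Hoeffding (1963 \cite{hoeffding}) and developed by Janson (2004 \cite{janson}). The splitting of the pixels and the conditional bias-variance decomposition are taken from \cite{jgl}, where the sum of the ``Oracle'' weights is also bounded from below.

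Theorem 3 of \cite{jgl} is false as printed, and what we prove is its corrected form. The filter, the class of images, the windows and the rate are unchanged. Each correction is justified by a counterexample.

Section \ref{sec:filter} recalls the filter. Section \ref{sec:results} states the convergence theorem and compares it with the original statement, and Section \ref{sec:conclusion} concludes. The whole proof of convergence is in Section \ref{sec:proof1}. The counterexamples, on which that proof does not depend, are verified in Section \ref{sec:proof2}.

\section{Non-Local Means Poisson Filter}\label{sec:filter}

\subsection{Some notations}

Let $\mathbf{I}=\{1/N,2/N,\dots,1\}^2$ be the grid of $n=N^2$ pixels. The observations $Y(x)$, $x\in\mathbf{I}$, are independent Poisson variables with means $f(x)\in[0,\Gamma]$. Fix a pixel $x_0$ and write
\[
\U_{x_0,r}=\{x\in\mathbf{I}:\|x-x_0\|_\infty\le r\},\qquad T_xy=y+x-x_0 .
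\]
The search window is $\U_{x_0,h}$ and the patch at $x_0$ is $\U_{x_0,\eta}$. As in \cite{jgl}, these are full squares: $\U_{x_0,h+\eta}$ is not cut by the border of the image. The local H\"older condition, with constants $\beta>0$ and $L>0$, is
\begin{equation}\label{holder}
|f(x)-f(y)|\le L\|x-y\|_\infty^\beta,\qquad x,y\in\U_{x_0,h+\eta}.
\end{equation}

Call the pixel $x_0+(i/N,j/N)$ even or odd according to the parity of $i+j$. Let $\U'_{x_0,r}$ and $\U''_{x_0,r}$ be the sets of even and of odd pixels in $\U_{x_0,r}$, and put
\[
M=\operatorname{card}\U'_{x_0,h},\qquad m=\operatorname{card}\U''_{x_0,\eta}.
\]
Then $\operatorname{card}\U''_{x_0,h}=M-1$ and $m$ is even. When $Nh$ and $N\eta$ tend to infinity, $M\sim 2nh^2$ and $m\sim 2n\eta^2$. Sums over $x$ always run through $\U'_{x_0,h}$.

\subsection{Construction of the filter}

The convergence theorem of \cite{jgl} concerns the filter which computes its weights from the odd pixels and averages the even ones. For $x\in\U'_{x_0,h}$ let
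\begin{equation}\label{defD}
D(x)=\frac1m\sum_{y\in\U''_{x_0,\eta}}\bigl(Y(y)-Y(T_xy)\bigr)^2-2\overline f,
\qquad
\overline f=\frac1{M-1}\sum_{z\in\U''_{x_0,h}}Y(z).
\end{equation}
The positive part $D(x)^+$ is the squared estimated similarity function of \cite{jgl}. Given a deterministic bandwidth $H=H(x_0)>0$, set
\[
K(x)=e^{-D(x)^+/H^2},\qquad W=\sum_xK(x),\qquad w(x)=\frac{K(x)}{W}.
\]
The filter and its Mean Square Error are
\[
\widehat f'_h(x_0)=\sum_x w(x)Y(x),\qquad
\mathrm{MSE}=\E\bigl(\widehat f'_h(x_0)-f(x_0)\bigr)^2 .
\]
Since $K(x)\le1$, with equality at $x=x_0$, we have
\begin{equation}\label{trivial}
1\le W\le M,\qquad w(x)\le 1/W .
\end{equation}

\section{Convergence of the Non-Local Means Poisson Filter}\label{sec:results}

\subsection{Convergence theorem}

We keep the windows and the constant $c_0$ of \cite{jgl}. For $c_3>0$ and $0<\alpha<\frac12$, let
\begin{equation}\label{param}
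h=\Bigl(\frac{\Gamma}{4\beta L^2n}\Bigr)^{\frac1{2\beta+2}},\qquad
\eta=c_3n^{-\alpha},\qquad
c_0=2^{\frac{2\beta+6}{2\beta+2}}\Bigl(\frac\Gamma\beta\Bigr)^{\frac{2\beta}{2\beta+2}}L^{\frac4{2\beta+2}} .
\end{equation}
Rounding $h$ and $\eta$ to multiples of $1/N$ affects none of the results. Define
\[
\alpha_0=\frac1{2\beta+2},\qquad
\delta=\max\{n^{\alpha-\frac12},\,n^{-\alpha\beta}\}.
\]
Thus $\delta=n^{\alpha-1/2}$ for $\alpha\ge\alpha_0$, and $\delta=n^{-\alpha\beta}$ for $\alpha\le\alpha_0$. As in the proofs of \cite{jgl}, $n$ is taken large. The letter $C$ denotes constants depending only on $\alpha,\beta,L,\Gamma$ and $c_3$.

\begin{theorem}\label{th:main}
Let $h$ and $\eta$ be given by \eqref{param}, and let $f$ satisfy \eqref{holder}. If $H^2\ge\delta$, then, uniformly in $f$ and $H$,
\begin{equation}\label{main}
\mathrm{MSE}\le\Bigl(\frac{1+2\beta}{8}+C\frac{\delta}{H^2}+o(1)\Bigr)\,c_0\,n^{-\frac{2\beta}{2\beta+2}} .
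\end{equation}
In particular, if $H^2>4c_2\,\delta\sqrt{\ln n}$ for some fixed $c_2>0$, the factor in parentheses is $\frac{1+2\beta}8+o(1)$.
\end{theorem}

The proof is given in Section \ref{sec:proof1}.

\subsection{Comparison with the original statement}

Theorem 3 of \cite{jgl} takes over from Theorem 2 of that paper a constant $c_2$ and the range $\frac{(1-\beta)^+}{2\beta+2}<\alpha<\frac12$. It asserts that $\mathrm{MSE}\le 8c_0^2\,n^{-2\beta/(2\beta+2)}$ when the bandwidth satisfies, at every pixel,
\begin{equation}\label{printed}
H>\max\bigl\{\sqrt2Lh^\beta,\ 4c_2n^{\alpha-\frac12}\sqrt{\ln n}\bigr\}.
\end{equation}
Its proof, in Section 6.3 of \cite{jgl}, uses the condition
\begin{equation}\label{used}
H^2>4c_2n^{\alpha-\frac12}\sqrt{\ln n},
\end{equation}
and inequalities (53) and (55) there lead to the constant $3c_0+o(1)$. The next theorem shows what has to be corrected.

\begin{theorem}\label{th:limits}
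Let $h$ and $\eta$ be given by \eqref{param}.
\begin{enumerate}
\item[(a)] Let $\alpha\ge\alpha_0$ and $H^2\ln n=o(\delta)$. Take $f\equiv\Gamma$ with $\Gamma$ small enough and, if $\alpha=\alpha_0$, take $c_3$ small enough. Then $n^{2\beta/(2\beta+2)}\,\mathrm{MSE}\to\infty$.
\item[(b)] Let $\alpha<\alpha_0$. Then $\liminf\mathrm{MSE}>0$ if $f\equiv\Gamma$ and $H^2\ln n=o(h^\beta)$. The same holds if $\beta\le1$, $f(x)=\Gamma/2+L\|x-x_0\|_\infty^\beta$ on $\U_{x_0,h+\eta}$, and $H^2\ln n=o(\delta)$.
\item[(c)] If $f\equiv\Gamma$, then $\mathrm{MSE}\ge\bigl(\frac\beta4+o(1)\bigr)c_0\,n^{-2\beta/(2\beta+2)}$ for every $H$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proof2}. The three parts correspond to the three corrections.

\emph{The condition must bear on $H^2$.} For $\alpha\ge\alpha_0$, the choice $H=5c_2n^{\alpha-1/2}\sqrt{\ln n}$ satisfies \eqref{printed}. By (a) the rate then fails, whatever $c_2$ is. Under \eqref{used}, Theorem \ref{th:main} applies to all these $\alpha$, with any $c_2>0$.

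\emph{Large patches need a larger bandwidth.} For $\frac{(1-\beta)^+}{2\beta+2}<\alpha<\alpha_0$, the choice $H^2=5c_2n^{\alpha-1/2}\sqrt{\ln n}$ satisfies both \eqref{printed} and \eqref{used}. By (b) the error need not even tend to zero. The estimate (50) of \cite{jgl} overlooks the variation of the noise variance over the patch and the error of $\overline f$. This is why $\delta$ contains the term $n^{-\alpha\beta}$. For $\beta\le1$, parts (a) and (b) show that our condition $H^2\ge\delta$ is the best possible up to a logarithmic factor, for every $\alpha$.

\emph{The constant is linear in $c_0$.} By (c), the constant $8c_0^2$ is wrong when $c_0<\beta/32$. When $c_0>(1+2\beta)/64$, it follows from the last assertion of Theorem \ref{th:main}. For $\beta\le1$ that assertion gives at most $\frac38c_0+o(1)$ in place of $3c_0+o(1)$. Remark \ref{rem:exact} below gives the exact leading term for every image.

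\section{Conclusion}\label{sec:conclusion}

The optimal rate of the Non-Local Means Poisson Filter follows from the boundedness of $\E(M/W)$. To prove this, it is enough that each weight is rarely small. The weights need not approximate those of an ``Oracle''. The counterexamples show the opposite behaviour for small bandwidths: too often the central pixel carries most of the weight, and its noise is not removed. The practical importance of the central weight was discussed by Salmon (2010 \cite{salmon}).

\section{Appendix: Proofs of the main results}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof1}

Let $\mathbf{B}$ be the event that $Y(y)\le2\ln n$ for all $y\in\mathbf{I}$. As $\E e^{Y(y)}\le e^{(e-1)\Gamma}$, Markov's inequality gives $\Prob(\mathbf{B}^c)\le C/n$.

\begin{lemma}\label{lem}
For every $x\in\U'_{x_0,h}$ we have $\E\bigl(e^{D(x)/\delta}\,\mathbf{1}_{\mathbf{B}}\bigr)\le C$.
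\end{lemma}

\begin{proof}
Since $D(x_0)\le0$, we may assume $x\ne x_0$. Write $D(x)=\sum_iX_i$, where the $X_i$ are the $m$ terms $(Y(y)-Y(T_xy))^2/m$ and the $M-1$ terms $-2Y(z)/(M-1)$ of \eqref{defD}.

We have $\delta\ge n^{-\beta/(2\beta+2)}$ for every $\alpha$, so $h^\beta$, $\eta^\beta$, $M^{-1/2}$ and $m^{-1/2}$ are all $O(\delta)$. In particular $f=f(x_0)+O(\delta)$ on $\U_{x_0,h+\eta}$. Hence $\E\overline f=f(x_0)+O(\delta)$ and
\[
\E\bigl(Y(y)-Y(T_xy)\bigr)^2=\bigl(f(y)-f(T_xy)\bigr)^2+f(y)+f(T_xy)=2f(x_0)+O(\delta).
\]
As the counts have bounded fourth moments, we obtain
\begin{equation}\label{moments}
\sum_i\E X_i\le C\delta,\qquad \sum_i\E X_i^2\le\frac Cm+\frac CM\le C\delta^2 .
\end{equation}

List the pixels of $\U''_{x_0,\eta}$ by writing the maximal chains $y,T_xy,T_x^2y,\dots$ one after another. Two pairs $\{y,T_xy\}$ and $\{y',T_xy'\}$ with $y\ne y'$ can meet only if $y$ and $y'$ are neighbours in this list. So the $X_i$ fall into three groups, each consisting of independent variables: the squares in even positions, the squares in odd positions, and the terms of $-2\overline f$.

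Put $Z_i=\min\{3X_i/\delta,1\}$. On $\mathbf{B}$ we have $X_i\le4(\ln n)^2/m\le\delta/3$ for large $n$, so that $D(x)/\delta=\frac13\sum_iZ_i$. Apply H\"older's inequality to the three groups, and then the inequality $e^z\le1+z+z^2$, valid for $z\le1$:
\[
\E\bigl(e^{D(x)/\delta}\mathbf{1}_{\mathbf{B}}\bigr)
\le\E e^{\frac13\sum_iZ_i}
\le\prod_i\bigl(\E e^{Z_i}\bigr)^{1/3}
\le\exp\Bigl(\frac13\sum_i\E(Z_i+Z_i^2)\Bigr).
\]
Since $Z_i\le3X_i/\delta$ and $Z_i^2\le9X_i^2/\delta^2$, the right-hand side is at most $C$ by \eqref{moments}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For even $x$ the translation $T_x$ preserves parity, so the weights depend only on the counts at odd pixels. Conditioning on these counts gives
\begin{equation}\label{biasvar}
\mathrm{MSE}=\E\Bigl(\sum_xw(x)\bigl(f(x)-f(x_0)\bigr)\Bigr)^2+\E\sum_xw(x)^2f(x).
\end{equation}
By \eqref{holder} and \eqref{trivial}, it follows that
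\begin{equation}\label{reduction}
\mathrm{MSE}\le L^2h^{2\beta}+\Gamma\,\E\frac1W .
\end{equation}
Let $\theta=\delta/H^2\le1$. The harmonic mean is at most the arithmetic mean, and $\max\{1,t\}^\theta\le(1+t)^\theta\le1+\theta t$ for $t\ge0$. Therefore
\[
\frac MW\le\frac1M\sum_x\frac1{K(x)}\le1+\frac\theta M\sum_xe^{D(x)/\delta}.
\]
Using this bound and Lemma \ref{lem} on $\mathbf{B}$, and $W\ge1$ on $\mathbf{B}^c$, we get
\begin{equation}\label{total}
\E\frac MW\le1+C\theta+\frac{CM}n=1+C\theta+o(1).
\end{equation}
Finally, \eqref{param} gives
\begin{equation}\label{constants}
\frac\Gamma M\sim\frac{\Gamma}{2nh^2}=2\beta L^2h^{2\beta},\qquad
L^2h^{2\beta}=\frac{c_0}8\,n^{-\frac{2\beta}{2\beta+2}}.
\end{equation}
Inserting \eqref{total} and \eqref{constants} into \eqref{reduction} proves \eqref{main}.
\end{proof}

\begin{remark}\label{rem:exact}
If $\delta=o(H^2)$, the same estimates give the leading term of the error:
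\[
\mathrm{MSE}=\Bigl(\frac1M\sum_x\bigl(f(x)-f(x_0)\bigr)\Bigr)^2+\frac{f(x_0)}M+o\bigl(n^{-\frac{2\beta}{2\beta+2}}\bigr).
\]
Indeed, by \eqref{trivial},
\[
\sum_x\Bigl|w(x)-\frac1M\Bigr|=2\sum_x\Bigl(w(x)-\frac1M\Bigr)^+\le2\Bigl(\frac MW-1\Bigr).
\]
So replacing $w(x)$ by $1/M$ changes the square in \eqref{biasvar} by at most $4L^2h^{2\beta}(M/W-1)$. Moreover $1/M\le\sum_xw(x)^2\le1/W$ and $f(x)=f(x_0)+o(1)$. It remains to note that $\E(M/W-1)\to0$ by \eqref{total}.
\end{remark}

\begin{remark}
The rate of the ``Oracle'' estimator (Theorem 1 of \cite{jgl}) also follows from the argument giving \eqref{reduction}. That estimator uses the weights $e^{-(f(x)-f(x_0))^2/H^2}$ on the whole search window. For $H>\sqrt2Lh^\beta$ they lie in $[e^{-1/2},1]$, so its error is at most $\bigl(\frac{1+\sqrt e\,\beta}8+o(1)\bigr)c_0\,n^{-2\beta/(2\beta+2)}$.
\end{remark}

\subsection{Proof of Theorem \ref{th:limits}}\label{sec:proof2}

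Part (c) follows from \eqref{biasvar}, \eqref{constants} and $\sum_xw(x)^2\ge1/M$. For the other two parts, consider the event
\[
\mathbf{A}=\{D(x)\ge H^2\ln n\ \text{ for all }x\in\U'_{x_0,h},\ x\ne x_0\}.
\]
On $\mathbf{A}$ we have $W\le1+M/n\le2$, so $w(x_0)\ge\frac12$. By \eqref{biasvar},
\begin{equation}\label{lower}
\mathrm{MSE}\ge\tfrac14f(x_0)\,\Prob(\mathbf{A}).
\end{equation}

We use three classical facts. Let $\Sigma_k$ be a sum of $k$ independent centered variables whose moments of each order are uniformly bounded.
\begin{enumerate}
\item[(F1)] For $p\ge2$, $\E|\Sigma_k|^p=O(k^{p/2})$ (Rosenthal \cite{rosenthal}). Hence $\Prob(|\Sigma_k|>n^\kappa\sqrt k)=O(n^{-2})$ for every fixed $\kappa>0$.
\item[(F2)] If the terms have one fixed law with variance $v>0$, then for every $c>0$, $\Prob(\Sigma_k>c\sqrt{vk\ln k})=k^{-c^2/2+o(1)}$ (Rubin and Sethuraman \cite{rubin}). Hence $\Prob(\pm\Sigma_k>t\sqrt{2vk\ln n})=n^{-t^2+o(1)}$ for fixed $t>0$, when $k$ is of the order of a positive power of $n$.
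\item[(F3)] If two events are increasing in the same finite family of independent real variables, the probability of their intersection is at least the product of their probabilities (Harris's inequality, see \cite{esary}).
\end{enumerate}

\begin{proof}[Proof of (a)]
Write $\epsilon=Y-\Gamma$ and $\xi=\epsilon^2-\Gamma$. The variables $\xi(y)$ are independent and centered, with variance $v=\Gamma+2\Gamma^2$. With $y$ running through $\U''_{x_0,\eta}$, set
\[
S(x)=\sum_y\xi(T_xy),\qquad Q(x)=\sum_y\epsilon(y)\epsilon(T_xy),\qquad u=\sqrt{2vm\ln n}.
\]
Then
\begin{equation}\label{expand}
mD(x)=S(x_0)+S(x)-2Q(x)-2m(\overline f-\Gamma).
\end{equation}
Let $s=\frac{2\beta}{2\beta+2}$, so that $M$ is of order $n^s$. Fix $0<t_1<t_2<t_3$, depending only on $\alpha$ and $\beta$, such that $t_1^2>s-(\frac12-\alpha)$ and $t_3^2<s$.

Cover the search window by squares of side $\lceil m^{1/4}\rceil$ pixels. This takes $O(M/\sqrt m)=O(n^{s-(1/2-\alpha)})$ squares. Select a pixel of $\U'_{x_0,h}$ in each square that contains one. By (F2), with probability tending to one, $S\ge-t_1u$ at all selected pixels. If $x$ and $x'$ lie in the same square, $S(x)-S(x')$ is a sum of $O(m^{3/4})$ independent centered terms. By (F1), with probability tending to one, all these differences are at most $\sqrt m=o(u)$ in absolute value. Thus $\Prob(\min_xS(x)\ge-t_2u)\to1$. Applying (F3) to the variables $\xi(y)$, and then (F2), we find
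\begin{equation}\label{rare}
\Prob\Bigl(S(x_0)>t_3u,\ \min_xS(x)\ge-t_2u\Bigr)\ge n^{-t_3^2+o(1)}.
\end{equation}

For $x\ne x_0$, the grouping in the proof of Lemma \ref{lem} divides $Q(x)$ into two sums of $m/2$ independent, identically distributed, centered terms with variance $\Gamma^2$. Apply (F2) with $t=2$ to these sums and to $(M-1)(\overline f-\Gamma)$. Outside an event of probability $O(n^{-2})$ we get, for all $x\ne x_0$,
\[
2Q(x)+2m(\overline f-\Gamma)\le\Bigl(6\sqrt\Gamma+4\sqrt{\frac m{M-1}}\Bigr)u\le\frac{t_3-t_2}2\,u .
\]
The last inequality holds for small $\Gamma$, because $m/M\to0$ if $\alpha>\alpha_0$, and the limit of $m/M$ is proportional to $c_3^2$ if $\alpha=\alpha_0$.

By \eqref{expand} and \eqref{rare}, with probability at least $n^{-t_3^2+o(1)}$ we have $D(x)\ge(t_3-t_2)u/(2m)$ for all $x\ne x_0$. This lower bound is of order $\delta\sqrt{\ln n}$, so it exceeds $H^2\ln n$. Now \eqref{lower} gives $\mathrm{MSE}\ge n^{-t_3^2+o(1)}$, and (a) follows since $t_3^2<s$.
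\end{proof}

\begin{proof}[Proof of (b)]
Here $m/M$ grows like a positive power of $n$. Apply (F1) to the two groups of squares in the proof of Lemma \ref{lem}, after centering. With probability tending to one, the first term of $D(x)$ in \eqref{defD} is within $M^{-1/2}$ of its mean for all $x\ne x_0$. The variable $(M-1)\overline f$ is Poisson with mean asymptotic to $Mf(x_0)$. By the central limit theorem, $\Prob(\overline f\le\E\overline f-M^{-1/2})$ has a positive limit. So, with probability bounded away from zero,
\begin{equation}\label{last}
D(x)\ge\E D(x)+M^{-1/2}\qquad\text{for all }x\ne x_0 .
\end{equation}
For $f\equiv\Gamma$ we have $\E D(x)=0$, and $M^{-1/2}$ is of order $h^\beta$. The second image satisfies \eqref{holder} because $\beta\le1$. For this image, since $h=o(\eta)$,
\[
\E D(x)\ge\frac Lm\sum_{y\in\U''_{x_0,\eta}}\|y-x_0\|_\infty^\beta-2Lh^\beta\ge\frac\delta C .
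\]
In both cases \eqref{last} implies $\mathbf{A}$ for large $n$, and \eqref{lower} completes the proof.
\end{proof}

\end{document}
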